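# Delay limits of the ring state in heterogeneous swarms: sharp bounds and examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-propelled agents that attract one another through delayed position signals can settle into a ring about a stationary center. We determine how much delay this state can bear when the agents' acceleration factors may be chosen freely. We use the planar model of Szwaykowska *et al.*, with harmonic attraction, no repulsion, and a dense Erdős–Rényi network. The rings have uniformly distributed phases, and in each swarm the acceleration factors are bounded away from zero and infinity. In the mean-field limit, at fixed coupling, every such ring is linearly unstable for all delays above $(1+o(1))T$, where $T\to\infty$ is the lap time of its slowest agent. At fixed coupling and mean acceleration factor, the first unstable delay is also at most exponential in the mean radius. A single family of swarms attains the first bound with the sharp constant 1, and the second up to the constant in the exponent. For the nonlinear system of $N$ randomly sampled agents started on the ring, with high probability a stable ring lasts for at least a power of $N$, while an unstable one is disrupted in time $O(\log N)$.

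## I. INTRODUCTION

Milling about a common center is one of the basic collective motions of animal groups and robot swarms. In an engineered swarm, the positions that agents exchange are always somewhat out of date, and enough delay destroys the mill. A designer who cannot shorten the delay may still be able to choose the agents, and would like to know how much can be gained in this way.

Delay-induced transitions in swarms with spring-like attraction were studied in [1,2], and the analysis was extended to two types of agents in [3]. Szwaykowska *et al.* [4] allowed arbitrary acceleration factors $\kappa$ and a random communication network, and found that the ring state persists under both changes. Their stability calculation discards the displacements of the agents from the center of mass. The resulting bifurcation curves depend on the acceleration factors only through the mean $\langle\kappa\rangle$. Networks with broad degree distributions were treated in [5].

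Hindes *et al.* [6] retained the displacements and obtained the exact large-$N$ characteristic equation for a ring of identical agents. Nonlinear stability of rings of identical agents without delay was proved in [7]. For a linear consensus model, Montanari *et al.* [8] showed by numerical optimization that unequal gains can increase the tolerable delay. To our knowledge, no limit on the benefit of heterogeneity has been established for the ring state.

Here we find two such limits, for rings with uniformly distributed phases. Let $\tau_c$ be the delay at which the mean-field ring first becomes linearly unstable. Fix the coupling and $\langle\kappa\rangle$, and optimize over the distribution of the agents. We prove that

$$
\sup_{\text{longest lap time}\,=\,T}\tau_c=(1+o(1))\,T,
\qquad
\sup_{\text{mean radius}\,\le\,r}\tau_c=e^{\Theta(r)},
$$

as $T,r\to\infty$. Thus a ring can tolerate a delay of almost one lap of its slowest member, and asymptotically no more. For identical agents, our bound on $\tau_c$ is linear in the radius. Heterogeneity therefore gives an exponential gain at a given mean radius, and no function of the coupling and $\langle\kappa\rangle$ alone can bound $\tau_c$. We also show that the stability criterion governs the lifetime of the ring in the finite nonlinear system.

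Several of our tools are borrowed. The linearization is of the type used for incoherent oscillator populations [9,10]. The square-root multiplier in Sec. IV B comes from Bode's gain–phase theory [11]. The example starts from the semicircular frequency distribution of a harmonic chain [12]. The finite-$N$ result is in the spirit of [13,14], which concern Vlasov-type particle systems.

## II. MODEL FORMULATION

We identify the plane with $\mathbb C$ and write $r^\tau(t)=r(t-\tau)$. Repulsion is omitted, as in the analytical part of [4]. The equations of motion are

$$
\ddot r_j=\kappa_j(1-|\dot r_j|^2)\dot r_j-\frac{a\kappa_j}{N}\sum_{l=1}^N A_{jl}\,(r_j-r_l^\tau),
\tag{1}
$$

where $a>0$ and $A$ is the adjacency matrix of an Erdős–Rényi graph with fixed edge probability $p\in(0,1]$. Put $b=ap$. The mean-field model is

$$
\ddot r=\kappa(1-|\dot r|^2)\dot r-b\kappa\,(r-R^\tau),\qquad R=\langle r\rangle,
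\tag{2}
$$

where brackets denote the average over agents. Every agent keeps its own equation.

In the ring state, $R=0$ and each agent follows

$$
r^0(t)=\frac{e^{i(\omega t+\theta)}}{i\omega},\qquad \omega^2=b\kappa .
\tag{3}
$$

The sign of $\omega$ gives the direction of travel, and $\rho=1/|\omega|$ is the radius.

A *population* is any probability distribution of $\omega$ with compact support in $\mathbb R\setminus\{0\}$. It may have atoms, and the two directions need not be balanced. The phase $\theta$ is uniform and independent of $\omega$. The longest lap time is $T=2\pi\rho_{\max}$.

The letters $c$ and $C$ denote positive constants that may change from line to line.

## III. RESPONSE OF THE RING IN THE MEAN FIELD

Let $\phi=\omega t+\theta$ and $r=r^0+\xi$, and replace $R^\tau$ by a small input $F$. Linearizing (2) gives

$$
\ddot\xi+\kappa\big(\dot\xi+e^{2i\phi}\dot{\bar\xi}\,\big)+\omega^2\xi=\omega^2F .
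$$

The pair $\xi$, $\zeta=e^{2i\phi}\bar\xi$ obeys a system with constant coefficients. For zero initial data, and with $\mu=\lambda-2i\omega$, its Laplace transform is

$$
\begin{aligned}
(\lambda^2+\kappa\lambda+\omega^2)\hat\xi+\kappa\mu\hat\zeta&=\omega^2\hat F,\\
\kappa\lambda\hat\xi+(\mu^2+\kappa\mu+\omega^2)\hat\zeta&=\omega^2\,\widehat{e^{2i\phi}\bar F}.
\end{aligned}
\tag{4}
$$

Averaging over $\theta$ removes the second right-hand side. The phase average of $\hat\xi$ is therefore $\chi_\omega\hat F$, where

$$
\chi_\omega(\lambda)=\frac{\omega^2}{\lambda^2+\lambda\Gamma+\omega^2},
\qquad
\frac1\Gamma=\frac1\kappa+\frac1{\mu+\omega^2/\mu}.
\tag{5}
$$

Put $\chi=\langle\chi_\omega\rangle$. Setting $F=R^\tau$ yields the characteristic function

$$
D(\lambda)=1-e^{-\lambda\tau}\chi(\lambda).
\tag{6}
$$

For identical co-rotating agents, $D=0$ is the equation of [6], written in a non-rotating frame. Note that $\chi=O(|\lambda|^{-2})$ at infinity, and that $D(0)=0$ by translation invariance.

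We call the ring *unstable* if $D$ has a zero with $\operatorname{Re}\lambda>0$. We call it *stable* if $|D(\lambda)|\ge c\min(1,|\lambda|)$ throughout that half-plane. The *delay margin* $\tau_c$ is the infimum of the unstable delays. Theorem 3 below gives the nonlinear meaning of these definitions.

Let $\psi(\lambda;k)$ denote (5) with $\omega=1$ and $\kappa=k$. For $\omega>0$,

$$
\chi_\omega(\lambda)=\psi(\lambda/\omega;k),\qquad
\chi_{-\omega}(\lambda)=\overline{\chi_\omega(\bar\lambda)},\qquad
k=\frac{\kappa}{|\omega|}=\frac{|\omega|}{b}.
$$

We use two explicit forms of $\psi$. With $s=\lambda-i$, the determinant of (4) is $sP(s)$, and

$$
\psi=-\frac{i}{4s}+\frac{Q(s)}{P(s)},\qquad
\begin{aligned}
P&=s^3+2ks^2+4s+4k,\\
Q&=\tfrac i4s^2+(1+\tfrac{ik}2)s+k-i.
\end{aligned}
\tag{7}
$$

For $k>0$, the Routh–Hurwitz criterion places the roots of $P$ in the open left half-plane. If the population has a smooth density, it follows from (7) and the Plemelj formula that $\chi$ is continuous up to the imaginary axis.

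For real $x$, put $U=(1-x^2)(3-x)$ and $V=1+2x-x^2$. The second form is

$$
\psi(ix;k)=\frac1{1-x^2}-\frac{ikx(3-x)}{(1-x^2)(U+2ikV)} .
\tag{8}
$$

**Lemma 1.** *Let $Z=(1-\chi)/\lambda$.*

*(i) If $\operatorname{Re}\lambda>0$, then $\operatorname{Re}(\lambda\chi)>0$ and $\operatorname{Re}Z>0$.*

*(ii) The function $\psi$ is analytic and bounded in a disk about $0$, with radius and bound independent of $k$. There*

$$
\psi=1-\frac{3k}{3+2ik}\lambda-\psi_2\lambda^2+O(\lambda^3),\qquad \tfrac9{16}\le\operatorname{Re}\psi_2\le\tfrac92 .
$$

*(iii) Let $k>0$ and $x\ne0$. If $|x|\le1/3$ or $x^2(1+9k^2)\le1$, then*

$$
\operatorname{Re}\psi(ix;k)>1-\frac{6k^2}{9+4k^2}\,x .
$$

*Proof.* The open right half-plane is closed under addition and inversion. It therefore contains $\Gamma$, and also

$$
\lambda\chi_\omega=\frac{\omega^2}{\lambda+\Gamma+\omega^2/\lambda},
\qquad
\frac{1-\chi_\omega}{\lambda}=\frac1{\lambda+\omega^2/(\lambda+\Gamma)} .
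$$

Averaging gives (i). For $\omega=1$, the quantity $\operatorname{Im}(1/\Gamma)$ does not depend on $k$ and equals $2/3$ at $\lambda=0$. Hence $|\Gamma|\le2$ in a fixed disk, which gives the uniform expansion in (ii). The bounds on $\operatorname{Re}\psi_2$ and part (iii) are polynomial inequalities, proved in Appendix A. ∎

## IV. LIMITS ON THE DELAY

**Theorem 1.** *For every $b>0$ and every population, the following hold.*

*(a) The ring is unstable for every delay*

$$
\tau\ \ge\ \min\Big\{3T,\ \sqrt{T^2+(6\pi/b)^2}\Big\}.
$$

*(b) With an absolute constant $C$,*

$$
\tau_c\le\frac Cb\exp\Big[C\,\big(b+\langle\kappa\rangle\big)\,\langle\rho\rangle\Big].
$$

### A. Bound in terms of the slowest agent

The idea is that a ring amplifies slow circular forcing in at least one of the two directions, and a long delay returns this forcing in phase.

Let $\tau$ be as in (a), and let $0<|\nu|\le2\pi/\tau$. For an agent of frequency $\omega$, put $x=\nu/\omega$. Since

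$$
x^2(1+9k^2)=\nu^2(\rho^2+9/b^2),
$$

Lemma 1(iii) applies to every agent. Averaging gives $\operatorname{Re}\chi(i\nu)>1+\gamma\nu$, with a real $\gamma$ independent of $\nu$. Reversing all directions of travel changes the sign of $\gamma$ and conjugates the zeros of $D$. We may thus assume $\gamma\ge0$, so that

$$
\operatorname{Re}\chi(i\nu)>1\qquad(0<\nu\le2\pi/\tau).
\tag{9}
$$

The function $\chi$ is analytic near this segment, because $2\pi/\tau<\min|\omega|$.

In the open first quadrant, Lemma 1(i) gives

$$
-\pi<\arg\chi<\tfrac\pi2-\arg\lambda .
\tag{10}
$$

With the principal logarithm, $G=\lambda\tau-\log\chi-2\pi i$ is therefore continuous on the trapezoid

$$
\lambda=\sigma+i\nu,\qquad 0\le\sigma\le M,\qquad \pi/\tau\le\nu\le2\pi/\tau+\sigma .
$$

On the left side, $\operatorname{Re}G<0$ by (9). On the right side, $\operatorname{Re}G>0$ for large $M$. On the bottom, $\operatorname{Im}G=-\pi-\arg\chi\le0$. On the top,

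$$
\operatorname{Im}G\ge\sigma\tau-\arctan(\sigma/\nu)\ge\sigma\tau-\frac{\sigma\tau}{2\pi}\ge0 .
$$

The Poincaré–Miranda theorem [15] states that a continuous map from a square to the plane has a zero if each component has opposite weak signs on its own pair of opposite sides. So $G$ has a zero, and it is not on the left side. This is a zero of $D$ with positive real part, which proves (a). ∎

The bound $3T$ did not use the relation between $\kappa$ and $\omega$. It also holds for the annealed network model of [5] with finitely many positive degrees, where the average is weighted by degree.

### B. Bound in terms of the mean radius

All constants in this subsection are absolute. Let $0<\tau<\tau_c$ and $\nu_0=3\pi/\tau$.

We first bound the gain at frequencies above $\nu_0$. In the region $\operatorname{Re}\lambda>0$, $\operatorname{Im}\lambda\ge\nu_0$, define

$$
t(\lambda)=\frac{2\pi+\arg\chi(\lambda)}{\operatorname{Im}\lambda}.
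$$

By (10), $0<t(\lambda)<\tau$. The function $e^{-\lambda t(\lambda)}\chi(\lambda)$ is continuous, real and positive. It never equals 1, since the delay $t(\lambda)$ is not unstable. It is less than 1 for large $\operatorname{Re}\lambda$, and hence on the whole region. The reflected argument covers $\operatorname{Im}\lambda\le-\nu_0$. Consequently the boundary values satisfy

$$
|\chi(i\nu)|\le1\quad\text{for almost every }|\nu|>\nu_0 .
\tag{11}
$$

Next we turn (11) into a monotonicity property, using three classical facts about the half-plane [16]. An analytic function with positive real part has finite nonzero boundary values almost everywhere. A bounded harmonic function is the Poisson integral of its boundary values. A nonnegative harmonic function is the Poisson integral of a positive measure plus a nonnegative multiple of $\operatorname{Re}\lambda$.

Consider

$$
H(\lambda)=Z(\lambda)\sqrt{\lambda^2+\nu_0^2}.
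$$

Both factors have positive real part, so $\arg H$ is harmonic with values in $(-\pi,\pi)$. For $|\nu|<\nu_0$, the value $H(i\nu)$ is a positive multiple of $Z(i\nu)$. For $|\nu|>\nu_0$, it is a positive multiple of $1-\chi(i\nu)$. By Lemma 1(i) and (11), $|\arg H|\le\pi/2$ almost everywhere on the boundary, and hence in the interior. The Poisson representation of $\operatorname{Re}H$ now shows that

$$
\frac{\operatorname{Re}H(\sigma)}{\sigma}=z(\sigma)\sqrt{1+\nu_0^2/\sigma^2}
\quad\text{is nonincreasing for }\sigma>0,
\tag{12}
$$

where $z=\operatorname{Re}Z$.

Finally we compare $z$ with

$$
I(\sigma)=\Big\langle\frac{\sigma}{\sigma^2+\omega^2}\Big\rangle .
$$

We claim that there is an absolute $\varepsilon_0\in(0,1)$ such that

$$
cI(\sigma)\le z(\sigma)-z(0)\le CI(\sigma)
\qquad\text{for }0<\sigma\le\sigma_1:=\varepsilon_0b .
\tag{13}
$$

By scaling and reflection, it suffices to treat one agent with $\omega=1$, at a point $y>0$ with $ky\le\varepsilon_0$. For $y$ below a small absolute constant $y_0$, the claim follows from Lemma 1(ii). For $y\ge y_0$, use $\operatorname{Re}\Gamma>0$ and $|\Gamma|\le k$ to get

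$$
\Big|Z(y)-\frac y{1+y^2}\Big|=\frac{|\Gamma|}{(1+y^2)\,|1+y^2+y\Gamma|}\le k,
\qquad |Z(0)|\le k .
$$

If $\varepsilon_0\le y_0^2/[4(1+y_0^2)]$, then $2k\le\frac12\,y/(1+y^2)$. This proves (13).

If $\nu_0\ge\sigma_1$, part (b) is immediate. Otherwise (12) and (13) give, for $\nu_0\le\sigma\le\sigma_1$,

$$
z(0)+cI(\sigma_1)\le\big(z(0)+CI(\sigma)\big)\big(1+\nu_0^2/\sigma^2\big).
$$

Cancel $z(0)$ and integrate against $d\sigma/\sigma$. We have $\int_0^\infty I\,d\sigma/\sigma=\frac\pi2\langle\rho\rangle$, and $z(0)=\langle9k\rho/(9+4k^2)\rangle\le\langle\rho\rangle$. Hence

$$
I(\sigma_1)\log(\sigma_1/\nu_0)\le C\langle\rho\rangle .
$$

Jensen's inequality gives

$$
I(\sigma_1)\ge\frac{\sigma_1}{\sigma_1^2+b\langle\kappa\rangle}\ge\frac{\varepsilon_0}{b+\langle\kappa\rangle}.
$$

Letting $\tau\uparrow\tau_c$ proves (b). ∎

## V. REALIZATION OF THE LIMITS

**Theorem 2.** *Fix $b>0$, $\bar\kappa>0$ and $\varepsilon\in(0,1)$. There are constants $C$ and $T_0$, depending only on these, with the following property. For every $T\ge T_0$ there is a population with a smooth even density and longest lap time $T$ such that*

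$$
\langle\kappa\rangle=\bar\kappa,\qquad \kappa\le C,\qquad\langle\rho\rangle\le C\log T,
$$

*and its ring is stable for every delay $0\le\tau\le(1-\varepsilon)T$.*

Theorems 1 and 2 together give the two asymptotic formulas in the Introduction.

We prove Theorem 2 with $4\varepsilon$ in place of $\varepsilon$, for small $\varepsilon$. The aim is to make $|\chi(i\nu)|<1$ for all $\nu$ from just above the lowest agent frequency onward.

Measure frequencies in units of $\eta b$ and times in units of $1/(\eta b)$, where $\eta$ is a small constant chosen below. Then $k=\eta|\omega|$, and the original acceleration factor is $\kappa=\eta^2b\,\omega^2$. We specify the density of $|\omega|$ and send half of the agents in each direction. It then suffices to consider $\nu>0$. Values on the imaginary axis are limits from the right. Fix a smooth probability density $\varphi$ supported in $[1,2]$.

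### A. An undamped population

We begin with $k=0$, where $\chi_\omega=\omega^2/(\lambda^2+\omega^2)$. The semicircle law satisfies

$$
\int_0^\Omega\frac{4\sqrt{\Omega^2-\omega^2}}{\pi\Omega^2}\,\frac{\omega^2\,d\omega}{\lambda^2+\omega^2}
=\Big(\sqrt{1+\lambda^2/\Omega^2}-\lambda/\Omega\Big)^2 .
$$

At $\lambda=i\nu$, this equals $e^{-2i\arcsin(\nu/\Omega)}$ for $\nu\le\Omega$, and has modulus below 1 for $\nu>\Omega$.

Let $q$ be the mixture of these densities with $\Omega$ distributed according to $\varphi$, and let $X(\nu)$ be its response. The density $q$ is supported in $[0,2]$ and is positive and smooth on $[0,1)$. The substitution $\Omega=\omega w$ shows that it is smooth for all $\omega>0$.

Strict convexity of the disk gives $|X(\nu)|<1$ for $\nu>0$. Near zero,

$$
1-|X|^2=4\operatorname{Var}(1/\Omega)\,\nu^2+O(\nu^4).
$$

Therefore

$$
|X(\nu)|^2\le1-c\nu^2,\qquad|X(\nu)-1|\le C\nu\qquad(0\le\nu\le8).
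\tag{14}
$$

### B. Removing the slowest agents

Let $\delta$ be small. Choose a smooth nondecreasing function $\vartheta$ that vanishes exactly on $(-\infty,1]$ and equals 1 on $[1+\varepsilon,\infty)$. Define

$$
g(\omega)=q(\omega)\,\vartheta(\omega/\delta)+\frac{m}{\varepsilon\delta}\,\varphi\Big(\frac{\omega-\delta}{\varepsilon\delta}\Big),
$$

where $m=O(\delta)$ makes the total mass 1. This moves mass from below $(1+\varepsilon)\delta$ up to the interval $[(1+\varepsilon)\delta,(1+2\varepsilon)\delta]$. From now on, constants may depend on $\varepsilon$ but never on $\delta$. We have

$$
|g^{(n)}(\omega)|\le C\omega^{-n}\qquad(0\le n\le3).
\tag{15}
$$

Let $X_\delta$ be the undamped response of $g$. Then $X_\delta(\nu)-1$ is the boundary value of $\nu\int g(\nu w)(w^2-1)^{-1}dw$. By (15), $g(\nu w)$ is bounded and has a bounded $w$-derivative near $w=1$. Thus

$$
|X_\delta(\nu)-1|\le C\nu\qquad(\nu>0).
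\tag{16}
$$

Put $\nu_1=(1+3\varepsilon)\delta$. The function $\omega^2/(\omega^2-\nu^2)$ decreases on $0\le\omega<\nu$, and mass was moved only upward. For $\nu\ge\nu_1$ we therefore have $X_\delta=X-\Delta$ with $0\le\Delta\le C\delta$, and

$$
|X_\delta|^2=|X|^2-\Delta\,(2\operatorname{Re}X-\Delta).
$$

On a fixed neighborhood of zero, $\operatorname{Re}X\ge1/2$, so $|X_\delta|\le|X|$. Outside that neighborhood, the margin in (14) absorbs a change of size $O(\delta)$. Hence, for small $\delta$,

$$
|X_\delta(\nu)|^2\le1-c\nu^2\qquad(\nu_1\le\nu\le8).
\tag{17}
$$

### C. Restoring self-propulsion

Let $\chi_g$ be the true response of this population, and put $E(\nu)=\chi_g(i\nu)-X_\delta(\nu)$. The margin in (17) is only of order $\nu^2$, so the real and imaginary parts of $E$ need separate estimates.

**Lemma 2.** *For small $\eta$ and $0<\nu\le8$, we have $|\operatorname{Re}E|\le C\eta\nu^2$ and $|\operatorname{Im}E|\le C\eta\nu$, with $C$ independent of $\eta$ and $\delta$.*

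*Proof.* Write $|\omega|=\nu w$. Use a fixed smooth partition of unity for the ranges $w\le1/2$, $1/4\le w\le4$, and $w\ge2$.

In the two outer ranges, apply (8) with $x=\pm1/w$. Its last term has modulus at most $k|x|/(1-x^2)^2$, and $k|x|=\eta\nu$. The range $w\le1/2$ has mass $O(\nu)$, so it contributes $O(\eta\nu^2)$. The range $w\ge2$ contributes $O(\eta\nu)$. There the real part of the last term of (8), including its sign, is

$$
-k^2x\cdot\frac{2(3-x)V}{(1-x^2)(U^2+4k^2V^2)} .
$$

The fraction is smooth for $|x|\le1/2$ and $0\le k\le1$. Averaging over the two signs of $x$ leaves $O(k^2x^2)=O(\eta^2\nu^2)$.

In the middle range, use (7). At $k=0$ the roots $0,\pm2i$ of $P$ are simple. For small $k$ we can therefore write

$$
\psi(\lambda;k)=\sum_{n=1}^4\frac{\beta_n(k)}{\lambda-\lambda_n(k)} .
$$

Here $\beta_n$ and $\lambda_n$ are analytic at $k=0$, with $\lambda_n(0)\in\{i,-i,3i\}$, and $\operatorname{Re}\lambda_n\le0$ for $k\ge0$.

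Put $\alpha=\eta\nu$. The contribution of the agents with $\omega>0$ is $\nu$ times a sum of integrals

$$
\int_{1/4}^4\frac{h(w)\,w\,\beta_n(\alpha w)}{\lambda-w\lambda_n(\alpha w)}\,dw,\qquad\lambda\to i .
\tag{18}
$$

The function $h$ is $g(\nu w)/2$ times the cutoff, and it is bounded in $C^3$ by (15). The $w$-derivative of the denominator has modulus at least $1/2$.

Now $1/z$ is the third derivative of $\Phi(z)=\frac12z^2\log z$. Three integrations by parts turn (18) into

$$
\int\tilde h(w,\alpha)\,\Phi\big(\lambda-w\lambda_n(\alpha w)\big)\,dw,
$$

where $\tilde h$ is uniformly bounded and uniformly Lipschitz in $\alpha$. The function $\Phi$ is Lipschitz on bounded subsets of the closed right half-plane. So (18) differs from its value at $\alpha=0$ by $O(\alpha)$, uniformly as $\lambda\to i$. The agents with $\omega<0$ are treated in the same way, with $\beta_n$ and $\lambda_n$ conjugated. The middle range thus contributes $O(\eta\nu^2)$. ∎

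Since $\operatorname{Im}X_\delta=O(\nu)$, Lemma 2 gives $|\chi_g(i\nu)|^2\le|X_\delta(\nu)|^2+C\eta\nu^2$ for $\nu\le8$. Fix $\eta$ so small that (16) and (17) hold for $\chi_g(i\nu)$ on this range, with new constants, and that $4\eta^2b<\bar\kappa$. For $\nu\ge8$ every agent has $|x|\ge4$, and (8) gives $|\chi_g(i\nu)|\le1/2$.

### D. Prescribing the mean acceleration factor

The agents used so far have $\kappa<\bar\kappa$. Let $L$ be large, and mix in a fraction $f$ of fast agents with density $L^{-1}\varphi(\omega/L)$, so that $\langle\kappa\rangle=\bar\kappa$. This requires $0<f\le\bar\kappa/(\eta^2bL^2)$. Call the response of the fast agents $\chi_L$.

By Lemma 1(ii), $\chi_L$ is analytic and bounded for $|\lambda|\le cL$. It is real on the real axis and equals 1 at the origin. Hence $|\chi_L(i\nu)-1|\le C\nu$ and $|\chi_L(i\nu)|^2\le1+C\nu^2$ for $\nu\le8$.

For general $\nu$, use (7). The average of the pole term is bounded independently of $L$, by scaling. For $k\ge1$ and real $y$,

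$$
|P(iy)|^2\ge y^2(4-y^2)^2+4(2-y^2)^2\ge c(1+y^2)^2,
$$

so $|Q/P|\le Ck$. Thus $|\chi_L(i\nu)|\le CL$ for all $\nu$.

The full response is $\chi=(1-f)\chi_g+f\chi_L$. For $\nu_1\le\nu\le8$, convexity gives $|\chi|^2\le1-(1-f)c\nu^2+fC\nu^2$. For $\nu\ge8$, we have $|\chi|\le1/2+CfL$. Since $f=O(L^{-2})$, we can fix $L$, independently of $\delta$, so that

$$
|\chi(i\nu)|<1\quad(\nu\ge\nu_1),\qquad
|\chi(i\nu)-1|\le C\delta\quad(0<\nu\le\nu_1).
\tag{19}
$$

### E. Stability

Let $0<\nu\le\nu_1$. Lemma 1(i) gives $\operatorname{Im}\chi_g(i\nu)\le0$. Equation (5) gives $\operatorname{Im}\chi_L(i\nu)<0$, because $\operatorname{Re}\Gamma>0$ for the fast agents. With (19), we obtain $-C\delta<\arg\chi(i\nu)<0$. Therefore $0<\nu\tau-\arg\chi(i\nu)<2\pi$ whenever

$$
0\le\tau\le\tau_1:=(2\pi-C\delta)/\nu_1 .
$$

For these delays $D(i\nu)\ne0$ when $0<|\nu|\le\nu_1$, and (19) gives the same conclusion when $|\nu|\ge\nu_1$. At the origin, $D/\lambda$ takes the value $\tau+Z(0)$, which has positive real part.

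Thus, for $0\le\tau\le\tau_1$, the function $D/\lambda$ is continuous on the closed right half-plane and has no zeros on the axis. Also $D\to1$ at infinity, uniformly in $\tau$. By the argument principle, the number of zeros in the half-plane does not depend on $\tau$. At $\tau=0$ we have $D/\lambda=Z$, which has none by Lemma 1(i). Compactness gives the lower bound on $|D|$ required for stability.

The longest lap time is $2\pi/\delta$, and $\tau_1\ge(1-4\varepsilon)\,2\pi/\delta$ for small $\delta$. Since $g$ is bounded and supported in $[\delta,2]$, the mean radius is $O(\log(1/\delta))$. In the original units $T=2\pi/(\eta b\delta)$, which takes every sufficiently large value, and $\kappa\le4\eta^2bL^2$. This proves Theorem 2. ∎

### F. Finite swarms on a random network

The next result carries the stability and instability statements above over to the nonlinear equations (1). Its proof is in Appendix B.

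**Theorem 3.** *Fix $a$, $p$, $\tau$ and a population. Sample the pairs $(\omega_j,\theta_j)$ independently of one another and of the graph. Start (1) from the history $r_j=r_j^0$ on $[-\tau,0]$. With probability tending to 1 as $N\to\infty$, the following hold.*

*(a) If the ring is stable, then $|r_j-r_j^0|+|\dot r_j-\dot r_j^0|\le N^{-1/4}$ for all $j$ and all $0\le t\le N^{1/21}$.*

*(b) If the ring is unstable, then $\big|N^{-1}\sum_jr_j(t)\big|\ge c$ at some time $0\le t\le C\log N$, where $c$ and $C$ do not depend on $N$.*

## VI. CONCLUSION

For the harmonic model without repulsion, we have determined how far heterogeneity can extend the delay range of the ring state. At fixed coupling and mean acceleration factor, the best delay margin is asymptotically one lap of the slowest agent, and it is exponential in the mean radius.

The optimal swarms consist mostly of weakly accelerating agents, with a small fast group that fixes $\langle\kappa\rangle$. Their margin is set by the outermost members. Indeed, the examples with lap times $T$ and $T'\gg T$ differ in only a fraction $O(1/T)$ of their agents, while their margins are close to $T$ and $T'$. A reduction to the center of mass cannot detect this difference.

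We have not determined the best constant in the exponent of Theorem 1(b), and the exponent $1/21$ in Theorem 3 is not optimized. The stability results are local and do not exclude other coexisting patterns. The effects of repulsion and noise remain open.

## APPENDIX A: THE SINGLE-AGENT INEQUALITY

Put $h=4k^2$. Taking the real part of (8) and expanding gives

$$
\operatorname{Re}\psi(ix;k)-1+\frac{3hx}{2(9+h)}
=\frac{x^2\,(c_0+c_1h+c_2h^2)}{2(1-x)(9+h)(U^2+hV^2)},
$$

where

$$
\begin{aligned}
c_0&=18(1-x)^2(1+x)(3-x)^2,\\
c_1&=-27+54x-7x^2+31x^3-53x^4+23x^5-3x^6,\\
c_2&=(1+2x-x^2)(9-11x+3x^2).
\end{aligned}
$$

Letting $x\to0$ yields

$$
\operatorname{Re}\psi_2=\frac{162-27h+9h^2}{2(9+h)^2}=\frac9{16}+\frac{63(h-3)^2}{16(9+h)^2},
$$

which lies in $[9/16,9/2]$. This completes Lemma 1(ii).

For part (iii), we show that $c_0+c_1h+c_2h^2>0$. On $[-1/3,1)$, both $c_0$ and $c_2$ are products of positive affine functions. Such a product is log-concave, so its minimum on an interval is attained at an endpoint. In the first two cases below it suffices to show that $c_1>-2\sqrt{c_0c_2}$.

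*Case $0\le x<1$.* We have

$$
c_1+27(1-x)=x(27-7x-3x^5)+x^3(31-53x+23x^2)\ge0,
$$

since the last quadratic has negative discriminant. The product $c_0c_2/(1-x)^2$ equals 1458 at $x=0$ and 288 at $x=1$. The claim follows from $2\sqrt{288}>27$.

*Case $-1/3\le x\le0$.* Here $|c_1|<48$. The endpoint values of $c_0c_2$ are $1458$ and $\frac{6400}{27}\cdot\frac{26}9$, and both exceed $24^2$.

*Case $x=-y$ with $1/3<y<1$.* The hypothesis reads $h\le\frac49(1-y^2)/y^2$. The function $|c_1|/y^2$ is convex, with endpoint values below 432. Hence $|c_1|h\le192(1-y^2)$.

Also, $y^2+2y-1\le2y^2$ and $9+11y+3y^2\le117y^2$. So $-c_2\le234y^4$, and $-c_2h^2\le47(1-y^2)$. Finally,

$$
c_0=18(1+y)(3+y)^2(1-y^2)\ge266(1-y^2),
$$

and $266>192+47$. ∎

## APPENDIX B: FINITE $N$

### 1. An equation for the center of mass

Let $\epsilon_N=N^{-1/2}\log N$ and $\xi_j=r_j-r_j^0$. Write $R$ and $R^0$ for the averages of $r_j$ and $r_j^0$ over the $N$ agents. Equation (1) is Eq. (2) with $R^\tau$ replaced by $R^\tau+e_j[r^0]+e_j[\xi]$, where

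$$
e_j[y]=\frac1{pN}\sum_l(A_{jl}-p)(y_l^\tau-y_j).
$$

While $|\dot\xi_j|\le1$, variation of constants in (4) gives

$$
\xi_j(t)=\int_0^t\mathcal L_j(t,t')\Big[R^\tau+e_j[r^0]+e_j[\xi]+O(|\dot\xi_j|^2)\Big](t')\,dt',
\tag{B1}
$$

with

$$
\mathcal L_j(t,t')z=K_{\omega_j}(t-t')\,z+\tilde K_{\omega_j}(t-t')\,e^{2i(\omega_jt'+\theta_j)}\,\bar z .
$$

The kernel $K_\omega$ has Laplace transform $\chi_\omega$, and both kernels vanish at time zero. The determinant of (4) has one simple imaginary root and three roots in the open left half-plane. Hence the kernels and their derivatives are bounded, uniformly over the population. The expectation of $\mathcal L_j(t,t')$ is multiplication by $K(t-t')$, where $K=\langle K_\omega\rangle$.

With probability tending to 1, the following bounds hold for all $j$ and all relevant times in $[-\tau,N]$:

$$
|R^0|+|e_j[r^0]|+\Big|\frac1N\sum_l(A_{jl}-p)\Big|+\Big\|\frac1N\sum_l\mathcal L_l(t,t')-K(t-t')\Big\|\le\epsilon_N,
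$$

$$
\Big|\frac1N\sum_l\mathcal L_l(t,t')\,e_l[r^0](t')\Big|\le\epsilon_N^2 .
$$

At fixed times, Hoeffding's inequality bounds each failure probability by $Ce^{-c\log^2N}$. For the second bound, condition on the agents. The sum then consists of $O(N^2)$ independent centered edge terms of size $O(N^{-2})$, and a diagonal part of size $O(1/N)$. All these quantities are Lipschitz in time, so a union bound over a polynomial grid gives uniformity.

In addition, the matrix $(A_{jl}-p)$ has operator norm $O(\sqrt N)$ with probability tending to 1 [17]. We work on the intersection of these events.

Define

$$
u(t)=\sup_{t'\le t}\max_j\big(|\xi_j|+|\dot\xi_j|\big)(t'),\qquad
m(t)=\epsilon_N+\sup_{t'\le t}|R(t')|,\qquad Jy(t)=\int_0^ty .
$$

Let $u_2(t)$ be the running supremum of the root mean square of the $\xi_j$, and suppose that $u\le1$.

The root mean square of $e_j[\xi]$ is at most $C\epsilon_Nu$. So (B1) gives $u_2\le CJ(m+u^2)$. By Cauchy–Schwarz, $|e_j[\xi]|\le C(u_2+\epsilon_Nu)$ for each $j$. Using (B1) again,

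$$
u\le C(J+J^2)(m+u^2).
\tag{B2}
$$

Averaging (B1) over $j$ gives $R=S+K_\tau*R+W$. Here $K_\tau(t)=K(t-\tau)\mathbf 1_{t\ge\tau}$, and

$$
S(t)=R^0(t)+\int_0^{\min(t,\tau)}K(t-t')R^0(t'-\tau)\,dt',
\qquad |W|\le CJ(\epsilon_Nm+u^2).
$$

The source $S$ is bounded for all time and is $O(\epsilon_N)$ on $[0,N]$. Let $\mathcal G$ be the kernel with Laplace transform $1/D-1$. Then

$$
R=S+\mathcal G*S+W+\mathcal G*W .
\tag{B3}
$$

### 2. Stable rings

Stability and $\chi=O(|\lambda|^{-2})$ imply $|1/D-1|\le C/[\,|\lambda|(1+|\lambda|)\,]$ in the right half-plane. Inverting along $\operatorname{Re}\lambda=1/(1+t)$ gives $|\mathcal G(t)|\le C(1+t)$.

Let $t\le t_N=N^{1/21}$, and suppose that $u(t)\le N^{-1/4}$, so that $u^2\le\epsilon_N$. Equation (B3) gives $m\le Ct_N^3\epsilon_N(1+m)$, and hence $m\le Ct_N^3\epsilon_N$. Equation (B2) then gives

$$
u\le Ct_N^5\epsilon_N=o(N^{-1/4}).
$$

By continuity, $u$ cannot reach $N^{-1/4}$ by time $t_N$. This proves Theorem 3(a).

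### 3. Unstable rings

Each half-plane $\operatorname{Re}\lambda\ge\beta>0$ contains finitely many zeros of $D$. Let $\lambda_*$ be a zero with the largest real part $\sigma_*>0$. Choose $\sigma_*/2<\beta<\beta'<\sigma_*$ so that no zero has real part in $[\beta,\sigma_*)$.

Shifting the inversion contour gives $\mathcal G=\mathcal G_0+O(e^{\beta t})$, where $\mathcal G_0$ is an exponential polynomial whose exponents have real part $\sigma_*$. Since $\mathcal G_0$ decays exponentially as $t\to-\infty$, for $t\le N/2$ we have

$$
S+\mathcal G*S=\Pi+O(\epsilon_Ne^{\beta t}),\qquad
\Pi(t)=\int_0^\infty\mathcal G_0(t-t')S(t')\,dt'.
\tag{B4}
$$

The function $\Pi$ lies in the fixed finite-dimensional space spanned by the translates of $\mathcal G_0$. Put $n(t)=\max_{[t-1,t]}|\Pi|$. Equivalence of norms on this space gives

$$
n(t')\le Ce^{-\beta'(t-t')}\,n(t)\qquad(t'\le t).
\tag{B5}
$$

The leading coefficient of $e^{\lambda_*t}$ in $\Pi$ is a fixed nonzero multiple of $\hat S(\lambda_*)$. Since $e^{-\lambda_*\tau}\chi(\lambda_*)=1$,

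$$
\hat S(\lambda_*)=\int_{-\tau}^\infty e^{-\lambda_*t}R^0(t)\,dt
=\frac1N\sum_j\frac{e^{i\theta_j}\,e^{(\lambda_*-i\omega_j)\tau}}{i\omega_j(\lambda_*-i\omega_j)} .
$$

By the central limit theorem, $n(0)\ge N^{-1/2}/\log N$ with probability tending to 1.

Fix a small $\epsilon>0$, and let $t_*$ be the first time at which $n=\epsilon$. We have $t_*>1$, because $\Pi=O(\epsilon_N)$ on bounded intervals. By (B5),

$$
t_*\le\Big(\frac1{2\beta'}+o(1)\Big)\log N,\qquad\text{so that}\qquad\epsilon_Ne^{\beta t_*}\to0 .
$$

Put $M(t)=n(t)+\epsilon_Ne^{\beta t}$. Then $M\le2\epsilon$ on $[0,t_*]$, and $M(t')\le Ce^{-\beta(t-t')}M(t)$ for $t'\le t$. Since $2\beta>\sigma_*$, it follows that

$$
JM\le CM,\qquad J(M^2)+|\mathcal G|*M^2\le CM^2 .
$$

Suppose that $m+u\le BM$ up to some time $t\le t_*$, where $B\ge1$ and $2B\epsilon\le1$. Equations (B2)–(B4) give, on that interval,

$$
|R-\Pi|\le C\epsilon_Ne^{\beta t}+CB^2M^2,\qquad m+u\le CM+CB^2M^2,
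$$

with $C$ independent of $B$ and $\epsilon$. Take $B\ge4C$ large enough that the supposition holds strictly at $t=0$, and then take $\epsilon$ small. The second estimate improves the supposition to $m+u\le BM/2$. By continuity, both estimates hold on all of $[0,t_*]$.

At some time in $[t_*-1,t_*]$ we have $|\Pi|=\epsilon$. At that time

$$
|R|\ge\epsilon-4CB^2\epsilon^2-o(1)\ge\epsilon/2 .
$$

This proves Theorem 3(b). ∎
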